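# An exact criterion for admissibility of analytic estimators of a normal mean vector when the scale is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for admissibility, among all estimators, of an analytic shrinkage estimator of a normal mean vector with unknown variance. A matrix of first derivatives must be symmetric and positive definite, and the shrinkage constant at infinity must be at least $(p-2)/(n+2)$. The estimator need not be generalized Bayes, and we give rational admissible minimax estimators that agree with no generalized Bayes estimator on any open set. We also determine exactly which smoothness classes guarantee admissibility of penalized least squares estimators.

*MSC:* Primary 62C15; secondary 62C20. *Keywords:* admissibility, Bayes estimators, minimaxity, unique continuation.

## 1. Introduction

Suppose that
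$$X\sim N_p(\theta,\eta^{-1}I_p),\qquad S\sim\eta^{-1}\chi^2_n$$
are independent, with $p,n\ge1$ and both $\theta$ and $\eta>0$ unknown. The loss for estimating $\theta$ by $d$ is $\eta|d-\theta|^2$. We ask how to decide whether a given estimator $\delta(X,S)$ is admissible.

For known $\eta$ the answer has two parts. Every admissible estimator is generalized Bayes (Sacks, 1963; Brown, 1971). Among generalized Bayes estimators of bounded risk, admissibility is equivalent to recurrence of a diffusion (Brown, 1971).

For unknown $\eta$, research has concentrated on the second part. Strawderman (1973) found proper Bayes minimax estimators. Maruyama and Strawderman (2020) obtained admissibility within the equivariant class. Maruyama and Strawderman (2021), the starting point of this paper, obtained it among all estimators for a family of improper hierarchical priors. Their papers of 2017 and 2023 locate the boundary of admissibility in that family. An example is
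$$\Big(1-\frac{cS}{|X|^2+(1+c)S}\Big)X,\qquad c=\frac{p-2}{n+2}.\tag{1.1}$$

We show that, for analytic estimators, the first part of the known scale theory is replaced by a local differential inequality. Put
$$J(x,s)=D_x\delta+2\,(\partial_s\delta)(\delta-x)^{\top},\tag{1.2}$$
where $D_x\delta$ is the Jacobian matrix in $x$. Theorem 2.1 concerns shrinkage estimators that are analytic up to $s=0$ and have a James–Stein tail with constant $c$. No invariance is assumed. Such an estimator is admissible **if and only if** $J$ is everywhere symmetric and positive definite and $c\ge(p-2)/(n+2)$.

For example, for all $p\ge3$, $n\ge1$ and $\epsilon>0$,
$$\frac{|X|^2+\epsilon}{|X|^2+\epsilon+\frac{p-2}{n+2}S}\;X\tag{1.3}$$
is admissible and minimax, although it is not generalized Bayes on any open subset of the sample space.

The method also applies to penalized least squares. For known variance, Chen, Guntuboyina and Zhang (2017), following Chatterjee (2014), proved that convex penalized estimators are admissible up to a constant factor. For unknown variance we prove exact admissibility for every analytic convex penalty that tends to infinity. The lasso, in contrast, is inadmissible.

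The proof rests on the fact that a Bayes estimator determines only the level surfaces of its marginal density. An estimator with symmetric $J$ has such surfaces, and they are strictly convex in suitable coordinates when $J$ is positive definite. Near any one surface we construct priors whose marginals decrease exponentially fast across the surfaces and are constant along them up to an exponentially small error. It follows that a competitor which agrees with $\delta$ below a surface agrees with it slightly above that surface as well.

This combines the method of Blyth (1951) and Brown and Hwang (1982) with the exponential weights of Carleman (1939). Related uses of extreme parameter values occur in the work of Birnbaum (1955) and Stein (1956) on tests and in the paradox of Makani (1977). Successive elimination of parts of the sample space is the idea behind stepwise Bayes rules (Brown, 1981). The priors are obtained by a contour argument from analytic microlocal analysis (Sjöstrand, 1982).

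Section 2 contains the criterion, Section 3 the minimax estimators and Section 4 the results on penalized least squares. Section 5 has some remarks. The lemmas are proved in the appendices.

## 2. Admissibility of analytic shrinkage estimators

Write $x\cdot y=\sum x_iy_i$, also for complex vectors, and $\langle x\rangle=(1+x\cdot x)^{1/2}$. The letter $C$ denotes a positive constant that may change at each occurrence, and $a\asymp b$ means $b/C\le a\le Cb$.

For $c\ge0$, let $\mathcal D_c$ be the class of estimators $\delta(x,s)=x+s\,h(x,s)$ satisfying the following conditions.

**(D1)** The function $h$ is real analytic on a neighbourhood of $\mathbb R^p\times[0,\infty)$. For $s\ge0$ it satisfies $x\cdot h\le0$ and $|h|\le C/\langle x\rangle$.

**(D2)** For each $K>0$ there is $r\in(0,1)$ with the following property. For all real $x_0,s_0$ with $|x_0|\ge1/r$ and $0\le s_0\le K$, the function $h$ extends holomorphically to $\{|x-x_0|<r|x_0|,\ |s-s_0|<r\}\subset\mathbb C^{p+1}$, and there
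$$|h|\le (r|x_0|)^{-1},\qquad |x\cdot h+c|\le|x_0|^{-r}.$$

Condition (D2) says that the radial shrinkage at infinity is that of $(1-cS/|X|^2)X$. Every member of $\mathcal D_c$ has finite risk.

**Theorem 2.1.** *An estimator $\delta\in\mathcal D_c$ is admissible among all estimators if and only if*
$$J(x,s)\text{ is symmetric and positive definite for all }x\text{ and }s>0,\quad\text{and}\quad c\ge\frac{p-2}{n+2}.\tag{2.1}$$

We use the notation
$$z=(x,s),\qquad T=s+|x|^2,\qquad Q(z,\theta)=s+|x-\theta|^2,\qquad d\mu=s^{n/2-1}dx\,ds,$$
$$V=\nabla_x+2(\delta-x)\partial_s,\qquad \omega(x)=\langle x\rangle^{-c}.$$
The density of $(X,S)$ with respect to $\mu$ is a constant times $\eta^{(n+p)/2}e^{-\eta Q/2}$. The function $Q(\cdot,\theta)$ is affine in $(x,T)$.

The first lemma produces the surfaces $s=u(x,\tau)$.

**Lemma 2.1.** *Let $\delta\in\mathcal D_c$ have symmetric $J$. There is an analytic function $u(x,\tau)$, $\tau\ge0$, with $u(0,\tau)=\tau$ and $\nabla_xu=2u\,h(x,u)$. For each $x$, the map $u(x,\cdot)$ is an increasing bijection of $[0,\infty)$. With $t(x,\cdot)$ denoting its inverse,*
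$$Vt=0,\qquad \nabla_x^2(u+|x|^2)=2J(x,u).$$
*For bounded $\tau$ we have $u_\tau\asymp\omega^2$ and $u\asymp\tau\omega^2$. For each $\tau_0\ge0$ there are $r_0,C$ such that, for all $x_0\in\mathbb R^p$:*

1. *$u/\omega(x_0)^2$ is holomorphic and bounded by $C$ on $\{|x-x_0|<r_0\langle x_0\rangle,\ |\tau-\tau_0|<r_0\}$;*
2. *$t$ is holomorphic and bounded by $C$ on $\{|x-x_0|<r_0\langle x_0\rangle,\ |s-u(x_0,\tau_0)|<r_0\omega(x_0)^2\}$.*

Next is a version of Blyth's inequality in which the Bayes risk difference is counted only where the competitor differs from $\delta$.

**Lemma 2.2.** *Let $\pi$ be a finite prior under which $\delta$ has finite Bayes risk. Let $M$ be its marginal density with respect to $\mu$, let $A=-2\partial_sM$, and let $\delta_\pi$ be its Bayes estimator. Then $\delta_\pi-\delta=VM/A$. If $\delta+k$ is at least as good as $\delta$, then*
$$\int|k|^2A\,d\mu\le2\int|k|\,|VM|\,d\mu\qquad\text{and}\qquad\int|k|^2A\,d\mu\le4\int_{k\ne0}\frac{|VM|^2}{A}\,d\mu .$$

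The following lemma is the main step.

**Lemma 2.3.** *Let $\delta\in\mathcal D_c$ satisfy (2.1), and let $\tau_0\ge0$. There are $\gamma>0$ and, for all large $N$, priors as in Lemma 2.2 such that:*

1. *for every $R_0$, $A_N\ge e^{-\gamma N/2}/C(R_0)$ on $\{|x|\le R_0,\ \tau_0\le t\le\tau_0+\gamma/2\}$;*
2. *$\displaystyle\int_{t\ge\tau_0}|VM_N|^2/A_N\,d\mu\le N^Ce^{-\gamma N}$.*

Necessity rests on three explicit improvements. The first two are local and apply to any $\delta$ with finite risk, at a point $z_0=(x_0,s_0)$ with $s_0>0$.

**Lemma 2.4.** *If $\delta$ is $C^1$ near $z_0$ and $J(z_0)$ is not symmetric, then $\delta$ is inadmissible.*

**Lemma 2.5.** *Let $\delta$ be Lipschitz near $z_0$, put $\theta_0=\delta(z_0)$, and let $e$ be a unit vector. Let $z(\lambda)$ be the point with $x=x_0+\lambda e$ and $Q(z(\lambda),\theta_0)=Q(z_0,\theta_0)$. Suppose that*
$$e\cdot\{\delta(z(\lambda))-\theta_0\}=f(\lambda)+O(|\lambda|^{m+1}),\tag{2.2}$$
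*where either $f(\lambda)=a\lambda^m$ with $a\ne0$ and an integer $m\ge2$, or $f(\lambda)=a\max(\lambda,0)$ with $a>0$ and $m=1$. Then $\delta$ is inadmissible.*

**Lemma 2.6.** *If $\delta\in\mathcal D_c$ has symmetric $J$ and $c<(p-2)/(n+2)$, then $\delta$ is inadmissible.*

### 2.1. Proof of Theorem 2.1

Assume (2.1), and let $\delta+k$ be at least as good as $\delta$. Suppose that $\{k\ne0\}$ has positive measure, and let $\tau_0$ be the essential infimum of $t$ on this set. By Lemmas 2.2 and 2.3,
$$\int_{|x|\le R_0,\ \tau_0\le t\le\tau_0+\gamma/2}|k|^2d\mu\le4C(R_0)N^Ce^{-\gamma N/2}\longrightarrow0$$
for every $R_0$. This contradicts the definition of $\tau_0$. Hence $k=0$ almost everywhere and $\delta$ is admissible.

Conversely, let $\delta$ be admissible. By Lemmas 2.4 and 2.6, $J$ is symmetric and $c\ge(p-2)/(n+2)$. Suppose $J$ is not everywhere positive definite. Since $J(x,0)=I$, there are $z_0$ with $s_0>0$ and a unit vector $e$ with $e^\top J(z_0)e=0$.

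The left side of (2.2) is analytic on the compact interval of $\lambda$ on which $s\ge0$. It vanishes at $0$, and its derivative there is $e^\top J(z_0)e=0$. It is not constant, because $s=0$ and $\delta=x$ at both endpoints. So (2.2) holds with some $m\ge2$, and Lemma 2.5 gives a contradiction. ∎

## 3. Minimaxity of estimators that are not generalized Bayes

Fix $\epsilon>0$ and consider
$$\delta(X,S)=\{1-\psi(W)\}X,\qquad W=\frac{|X|^2+\epsilon}{S},\qquad\psi(w)=\frac{\varphi(w)}{w}.\tag{3.1}$$
We assume that $\varphi$ is nonnegative, bounded and real analytic on $(0,\infty]$. Analyticity at $\infty$ refers to the variable $1/w$. Put $c=\varphi(\infty)$.

**Theorem 3.1.** *The estimator (3.1) is admissible if and only if $c\ge(p-2)/(n+2)$ and, for all $w>0$,*
$$\psi(w)<1,\qquad 2w\psi'(w)\{1+\varphi(w)\}\le1-\psi(w).\tag{3.2}$$
*For $p\ge3$ it is minimax if $\varphi$ is nondecreasing and $c\le2(p-2)/(n+2)$.*

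*Proof.* Here $h=-\varphi(w)x/(\epsilon+x\cdot x)$ and $1/w=s/(\epsilon+x\cdot x)$, so (D1) holds. On the sets in (D2) we have $1/w=O(|x_0|^{-2})$, and hence $x\cdot h+c=O(|x_0|^{-2})$. Thus $\delta\in\mathcal D_c$. By (1.2),
$$J=(1-\psi)I-2\psi'(1+\varphi)\,xx^\top/s .$$
For fixed $w$, the ratio $|x|^2/s$ ranges over $[0,w)$. So $J$ is everywhere positive definite exactly when (3.2) holds, and Theorem 2.1 applies.

Minimaxity follows as in Baranchik (1970). With $g=\delta-x$, the identity of Efron and Morris (1976) gives the risk as
$$p+E\{2\,\mathrm{div}\,g+(n-2)|g|^2/S+2\partial_s|g|^2\}.$$
If $\varphi'\ge0$, then $\mathrm{div}\,g\le-(p-2)\psi$, and the last two terms sum to at most $(n+2)\varphi\psi$. The risk is therefore at most $p$. ∎

In particular, (3.2) holds whenever $\psi$ is nonincreasing and less than $1$. The choice $\psi(w)=c/(w+b)$, with $c>0$ and $b\ge0$, gives
$$\delta_{b,c}=\Big(1-\frac{cS}{|X|^2+\epsilon+bS}\Big)X .$$

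**Lemma 3.1.** *If $p\ge2$ and $b<c+1$, there is no nonempty open set on which $\delta_{b,c}$ agrees with a generalized Bayes estimator.*

**Corollary 3.1.** *Let $p\ge3$. The estimator $\delta_{b,c}$ is admissible if and only if $b\ge c\ge(p-2)/(n+2)$. It is admissible, minimax and nowhere generalized Bayes when*
$$\frac{p-2}{n+2}\le c\le\frac{2(p-2)}{n+2},\qquad c\le b<c+1 .$$

The estimator (1.3) is the case $b=c=(p-2)/(n+2)$.

## 4. Admissibility of penalized least squares estimators

Call a penalty $P$ *regular* if it is smooth, $P(\theta)\to\infty$ as $|\theta|\to\infty$, and $\nabla^2P+2I$ is positive definite. Put
$$\delta_P(x)=\arg\min_\theta\{|x-\theta|^2+P(\theta)\}.$$
This is the inverse of the diffeomorphism $\theta\mapsto\theta+\nabla P(\theta)/2$, so it is analytic when $P$ is. The setting covers linear regression under prediction loss, with any design $Z$ of full column rank, through $\theta=(Z^\top Z)^{1/2}\beta$.

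Let $L_m\ge1$ be nondecreasing, with $m^{-1/4}L_m$ eventually nonincreasing. A smooth function $f$ belongs to $C^L$ if on each compact set
$$|\partial^\alpha f|\le(CmL_m)^m,\qquad m=|\alpha|\ge1 .$$
The choice $L_m\equiv1$ gives the real analytic functions.

**Theorem 4.1.** *The following are equivalent.*

1. *Every $\delta_P\in C^L$ with $P$ regular is admissible.*
2. *$\sum_m 1/(mL_m^2)=\infty$.*

*In particular, $\delta_P$ is admissible for every analytic regular penalty.*

The proof is in Appendix B. For $L_m=\log^a(m+2)$ the condition is $a\le1/2$. The Denjoy–Carleman condition for quasi-analyticity is $a\le1$, so quasi-analyticity does not suffice.

**Corollary 4.1.** *Let $\Gamma$ be invertible and $\lambda>0$. The penalty $\lambda\sum_j\{(\Gamma\theta)_j^2+\epsilon\}^{1/2}$ gives an admissible estimator for every $\epsilon>0$. The lasso, obtained at $\epsilon=0$, is inadmissible.*

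*Proof.* The first claim follows from Theorem 4.1. The lasso is Lipschitz, and it is characterized by $2(x-\delta)=\lambda\Gamma^\top v$, where $v$ is a subgradient of the $\ell_1$ norm at $\Gamma\delta$. At $x=(\lambda/2+l)\Gamma^\top e_1$ with $|l|$ small, this gives $\delta=\max(l,0)\,\Gamma^{-1}e_1/|\Gamma^{-1}e_1|^2$. Lemma 2.5 applies with $m=1$ and $e$ parallel to $\Gamma^\top e_1$. ∎

## 5. Concluding remarks

For the estimators in $\mathcal D_c$, admissibility with unknown scale can be decided by computing one derivative matrix and one limit. No prior has to be found, and there may be none.

Piecewise Bayes admissible rules are much easier to obtain. Consider the rule equal to $0$ on $\{T<1\}$ and to $X/2$ elsewhere. Letting $\eta\to\infty$ at $\theta=0$ forces a competitor to vanish on $\{T<1\}$, and admissibility of $X/2$ does the rest. Lemma 3.1 shows that (1.3) is not of this kind.

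The only scale equivariant member of $\mathcal D_c$ is $X$, since for any other the function $h$ is unbounded near $(x,s)=(0,0)$. Theorem 2.1 therefore does not contain the results of Maruyama and Strawderman (2021, 2023) on estimators such as (1.1), and we do not claim that (2.1) is sufficient when $\epsilon=0$ in (3.1). The necessary conditions of Lemmas 2.4 and 2.5 do apply in that case.

## Appendix A. Proofs of lemmas in Section 2

### A.1. Proof of Lemma 2.1

Symmetry of $J$ is the Frobenius condition for $\nabla_xu=2u\,h(x,u)$. The solution is obtained by solving
$$\partial_\lambda u=2u\,e\cdot h(\lambda e,u),\qquad u|_{\lambda=0}=\tau,$$
along each ray $x=\lambda e$, $|e|=1$. By (D1), $\tau(1+\lambda)^{-C}\le u\le\tau$, so the solution is global. Also
$$\partial_\lambda\log u_\tau=2e\cdot(h+u\,\partial_sh).$$
Hence $u(x,\cdot)$ is an increasing bijection of $[0,\infty)$. The two identities of the lemma follow by differentiation.

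For bounded $\tau$ and large $\lambda$, (D2) and Cauchy's estimate give $e\cdot h=-c/\lambda+O(\lambda^{-1-r})$ and $e\cdot\partial_sh=O(\lambda^{-1-r})$. Thus $u_\tau\asymp\omega^2$ and $u\asymp\tau\omega^2$.

The function $U=u/\omega^2$ solves
$$\partial_\lambda U=2U\{e\cdot h(\lambda e,\omega^2U)+c\lambda/(1+\lambda^2)\}.$$
The right side is holomorphic in $U$ on a disc of fixed radius about the real solution with $\tau=\tau_0$, and it is $O((1+\lambda)^{-1-r})$ there. By Gronwall's inequality, $U$ is holomorphic for $\tau$ in a fixed disc about $\tau_0$ and stays within $C|\tau-\tau_0|$ of that solution.

Now continue $u$ from $x_0$ along complex segments of length at most $r_0\langle x_0\rangle$. Since $|h|\le C/\langle x_0\rangle$, this changes $u$ by a factor $1+O(r_0)$. Part 1 follows for small $r_0$. Part 2 follows from the inverse function theorem in the variables $(x-x_0)/\langle x_0\rangle$ and $s/\omega(x_0)^2$, in which all bounds are uniform in $x_0$. ∎

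### A.2. Proof of Lemma 2.2

The sampling density $f$ satisfies
$$-2\partial_sf=\eta f,\qquad Vf=\eta(\theta-\delta)f.\tag{A.1}$$
Thus $A=\int\eta f\,d\pi$ and $VM=A(\delta_\pi-\delta)$. Both estimators have finite Bayes risk, so $\int|k|^2A\,d\mu<\infty$. The difference of their Bayes risks is $\int(|k|^2A-2k\cdot VM)\,d\mu\le0$. This gives the first inequality, and the Cauchy–Schwarz inequality gives the second. ∎

### A.3. Proof of Lemma 2.3

Constants may depend on $\delta$ and $\tau_0$, but not on $N$ or on the points considered. We write $t'=t(z')$ and $\omega'=\omega(x')$ for $z'=(x',s')$.

**Step 1: a convex weight.** For small $r$, let
$$\mathcal U=\{(x,u(x,\tau)):x\in\mathbb R^p,\ |\tau-\tau_0|\le r\}.$$
If $\tau_0=0$, this band extends below $s=0$, where all functions and identities are continued analytically.

On $\mathcal U$ we have $|s|\le C\omega^2$ and $\partial_st\asymp\omega^{-2}$. Moreover
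$$J=I+sD_xh+2s(h+s\partial_sh)h^\top=I+O(\langle x\rangle^{-2}).$$
By (2.1), the identity $J(x,0)=I$ and continuity, $J\ge I/C$ on $\mathcal U$ when $r$ is small.

For $z'\in\mathcal U$ put $\rho=|x-x'|/\omega'$ and
$$\Delta(z,z')=Q(z,\delta(z'))-Q(z',\delta(z'))=s-s'+|x-x'|^2-2s'h(z')\cdot(x-x').\tag{A.2}$$
The function $u(\cdot,t')+|\cdot|^2$ has Hessian $2J$, and its gradient at $x'$ is $2\delta(z')$. Hence, for $z\in\mathcal U$,
$$\Delta\ge u(x,t)-u(x,t')+|x-x'|^2/C .$$

We compare $u(x,t)-u(x,t')$ with $u_\tau(x',t')(t-t')$. By Lemma 2.1, they differ by at most $C\omega'^2|t-t'|(|t-t'|+|x-x'|)$ if $|x-x'|\le1$, and by at most $Cr|x-x'|^2$ otherwise. Since $|x-x'|\le\rho$, there is $C_1$ such that, for all sufficiently small $r$,
$$\partial_st(z')\,\Delta\ge t-t'-C_1(t-t')^2+\rho^2/C_1 .\tag{A.3}$$

Let $\phi(\tau)=-(\tau-\tau_0)+2C_1(\tau-\tau_0)^2$ and $\Phi=\phi(t)$. Fix $r\le1/(8C_1)$, small also relative to $r_0$ in Lemma 2.1. The derivative of $\phi$ then lies in $[-3/2,-1/2]$ for $|\tau-\tau_0|\le r$. Define
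$$\Lambda(z,z')=\Phi(z')+\partial_s\Phi(z')\,\Delta(z,z').$$
Because $V\Phi=0$, this is the tangent plane of $\Phi$ at $z'$ in the coordinates $(x,T)$. By (A.3) and (A.2), for some $\gamma_0>0$,
$$\Lambda\le\Phi(z)-\gamma_0\{(t-t')^2+\rho^2\}\qquad(z\in\mathcal U),\tag{A.4}$$
$$\Lambda\le C-\gamma_0q,\quad\text{where }q=(s+|x-x'|^2)/\omega'^2\qquad(s\ge0).\tag{A.5}$$

Both $\langle x\rangle/\langle x'\rangle$ and its reciprocal are at most $1+\rho$. So $q\le C(1+\rho)^C$ for $z\in\mathcal U$. Also, for each fixed $m$,
$$\int_{\mathcal U}(1+\rho)^me^{-\gamma_0\rho^2}\frac{dz'}{\omega'^{p+2}}\le C\int\Big(1+\frac{|x-x'|}{\omega}\Big)^{-p-1}\frac{dx'}{\omega^p}\le C.\tag{A.6}$$

**Step 2: a positive mixture approximating $e^{N\Phi}$.** For $z'\in\mathcal U$ and $w=(v,\lambda)\in\mathbb C^p\times\mathbb C$, let
$$\Phi_{z'}(w)=\Phi\big(x'+\omega'v,\ s'+\omega'^2(\lambda-v\cdot v)\big).$$
We call $w$ the coordinates centred at $z'$. They are affine functions of $(x,T)$, and $dz=\omega'^{p+2}dw$.

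By Lemma 2.1, the functions $\Phi_{z'}$ are holomorphic and uniformly bounded on a fixed ball. They remain so when $x'$ moves in a complex ball of radius $\langle x'\rangle/C$ with $s'$ fixed. Hence each $x'$-derivative gains a factor $\langle x'\rangle^{-1}$.

If $z,z'\in\mathcal U$ and $\rho\le1$, then in the coordinates centred at either point the other has norm at most $C(|t-t'|+\rho)$. Together with (A.4), this gives $\nabla^2\Phi_{z'}(0)\ge I/C$.

Let $a_N(z')$ be the number $a(0)$ of Lemma C.1 for $\Phi_{z'}$, with $d=p+1$ and a fixed small radius $r_1$. That lemma and differentiation under its integral give
$$a_N\asymp N^{(p+1)/2},\qquad|\nabla_{x'}^ja_N|\le N^C\langle x'\rangle^{-j}\quad(j\le2).$$
Take a smooth function $\chi$ with values in $[0,1]$, supported in $|\tau-\tau_0|<r$ and equal to $1$ for $|\tau-\tau_0|\le r/2$. Put
$$\beta(z')=\chi(t')^2a_N(z')\,\omega'^{-p-2},\qquad M^0(z)=\int_{\mathcal U}e^{N\Lambda(z,z')}\beta(z')\,dz'.$$
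We claim that, for some $\gamma\in(0,r/32]$,
$$M^0=e^{N\Phi}(1+\mathcal E),\qquad|\mathcal E|\le Ce^{-2\gamma N}\quad\text{for }|t-\tau_0|\le r/4.\tag{A.7}$$

To prove this, let $\xi$ be the coordinate of $z'$ centred at $z$, and fix $r_2$ much smaller than $r_1$ and $r$. By (A.4) and (A.6), the region $|\xi|>r_2$ contributes at most $N^Ce^{N\Phi(z)-N/C}$.

For $|\xi|\le r_2$ we have $\chi(t')=1$. The coordinates $w$ centred at $z$ and $\tilde w$ centred at $z'$ satisfy $w=\xi+L\tilde w$, where $L$ and $L^{-1}$ are bounded and $\det L=(\omega'/\omega)^{p+2}$. Changing variables in the integral defining $a_N$ gives $\beta(z')dz'=\tilde a(\xi)d\xi$. Here $\tilde a$ is the function $a$ of Lemma C.1 for $\Phi_z$, except that $y$ ranges over the ellipsoid $L\{|\tilde y|\le r_1\}$.

Replacing this ellipsoid by the smaller ball $|y|\le r_2$ changes $\tilde a$ by at most $N^Ce^{-N/C}$. Lemma C.1 with radius $r_2$ now proves (A.7).

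**Step 3: the derivative along the surfaces.** Let $\mathsf D=\nabla_x+\nabla_{x'}$, with $s$ and $s'$ fixed. It annihilates $x-x'$. By (A.2), for $s\ge0$ and $j\le2$,
$$|\mathsf D^j\Lambda|\le C(1+q)\langle x'\rangle^{-j},\qquad|\mathsf D^j\partial_s\Lambda|\le C\omega'^{-2}\langle x'\rangle^{-j},\qquad\partial_s^2\Lambda=0.\tag{A.8}$$
Integration by parts in $x'$ gives $\nabla_x^jM^0=\int\mathsf D^j(e^{N\Lambda}\beta)\,dz'$. Hence, by (A.4) and (A.6),
$$|\nabla_x^i\partial_s^j\mathcal E|\le N^C\langle x\rangle^{-i}\omega^{-2j}\qquad(i+j\le2,\ |t-\tau_0|\le r/4,\ s\ge0).$$

Put $\varepsilon=e^{-\gamma N}$ and $\mathcal B=\{\tau_0\le t\le\tau_0+r/8\}$. Apply Taylor's formula with increments $\varepsilon\langle x\rangle$ in $x$ and $\varepsilon\omega^2$ in $s$, and use (A.7). This gives $\langle x\rangle|\nabla_x\mathcal E|+\omega^2|\partial_s\mathcal E|\le N^C\varepsilon$ on $\mathcal B$. Since $V\Phi=0$ and $|\delta-x|\le C\omega^2/\langle x\rangle$ there,
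$$|VM^0|\le N^C\varepsilon\,e^{N\Phi}/\langle x\rangle\quad\text{on }\mathcal B.\tag{A.9}$$

**Step 4: the prior.** With $\nu=\varepsilon^{1/\varepsilon}$, put
$$\Psi(x)=\langle x\rangle^{-\varepsilon}(1+\nu\langle x\rangle)^{-p-1},\qquad\ell(x)=\varepsilon+\frac{\nu\langle x\rangle}{1+\nu\langle x\rangle}.$$
Then $|\nabla\log\Psi|\le C\ell/\langle x\rangle$, and so
$$|\Psi(x')-\Psi(x)|\le C\omega'(1+\rho)^C\,\Psi(x)\ell(x)/\langle x\rangle.\tag{A.10}$$
The condition $c\ge(p-2)/(n+2)$ means that $\omega^{n+2}\langle x\rangle^{-2}\le\langle x\rangle^{-p}$. Using $\nu^\varepsilon=\varepsilon$, we obtain
$$\int\frac{\Psi\,\omega^{n+2}}{\langle x\rangle^2}dx\le\frac C\varepsilon,\qquad\int\frac{\Psi\,\ell^2\omega^{n+2}}{\langle x\rangle^2}dx\le C\varepsilon.\tag{A.11}$$

Define
$$M(z)=\int_{\mathcal U}e^{N\Lambda(z,z')}\Psi(x')\beta(z')\,dz'.$$
As a function of $z$, the kernel $e^{N\Lambda}$ is a positive multiple of the sampling density with
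$$\theta=\delta(z'),\qquad\eta=-2N\partial_s\Phi(z')\asymp N/\omega'^2 .$$
So $M$ is the marginal density of a prior. By (A.5), its total mass $\int M\,d\mu$ is at most an $N$-dependent multiple of $\int\Psi\omega^ndx<\infty$. The risk of $\delta$ is at most $2p+C/\eta$, which is bounded on the support of the prior. Lemma 2.2 therefore applies.

**Step 5: the bounds on $\mathcal B$.** Restricting the integral for $A=-2\partial_sM$ to $|\xi|\le N^{-1/2}$ gives
$$A\ge e^{N\Phi}\Psi\omega^{-2}/C\quad\text{on }\mathcal B.\tag{A.12}$$
Since $\Phi\ge-(t-\tau_0)$, Part 1 of the lemma follows.

By (A.1),
$$|Ve^{N\Lambda}|=\eta|\delta(z')-\delta(z)|e^{N\Lambda}\le CN(1+q)e^{N\Lambda}/\omega'.$$
Write
$$VM=\Psi(x)VM^0+\int\{\Psi(x')-\Psi(x)\}(Ve^{N\Lambda})\beta\,dz'.$$
By (A.9), (A.10), (A.4) and (A.6), we get $|VM|\le N^Ce^{N\Phi}\Psi\ell/\langle x\rangle$ on $\mathcal B$. There $\Phi\le0$ and $0\le s\le C\omega^2$. So (A.11) and (A.12) give
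$$\int_{\mathcal B}\frac{|VM|^2}{A}d\mu\le N^C\int\frac{\Psi\,\ell^2\omega^{n+2}}{\langle x\rangle^2}dx\le N^C\varepsilon .$$

**Step 6: the bound above $\mathcal B$.** Let $t\ge\tau_0+r/8$. Since $\Lambda$ decreases in $s$, (A.4) gives $\Lambda\le\phi(\tau_0+r/8)\le-2\gamma$. Together with (A.5), this yields $e^{N\Lambda}\le C\varepsilon^2e^{-\gamma_0q}$.

Using $\mathsf D$ again, with (A.8) and (D1), we have
$$|VM|\le N^C\int\frac{(1+q)^2\chi(t')}{\langle x'\rangle}\,e^{N\Lambda}\Psi(x')\frac{dz'}{\omega'^{p+2}},\qquad A\ge\frac1C\int\frac{\chi(t')^2}{\omega'^2}\,e^{N\Lambda}\Psi(x')\frac{dz'}{\omega'^{p+2}}.$$
By the Cauchy–Schwarz inequality,
$$\frac{|VM|^2}{A}\le N^C\varepsilon^2\int_{\mathcal U}(1+q)^4e^{-\gamma_0q}\,\frac{\Psi(x')}{\langle x'\rangle^2\omega'^p}\,dz'.$$
Now $\int(1+q)^4e^{-\gamma_0q}d\mu(z)=C\omega'^{p+n}$, and $s'$ ranges over an interval of length at most $C\omega'^2$. By (A.11), the integral of $|VM|^2/A$ over $\{t\ge\tau_0+r/8\}$ is at most $N^C\varepsilon$. With Step 5, this proves Part 2. ∎

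### A.4. Proof of Lemma 2.4

The construction is modelled on the cycles of revealed preference theory (Houthakker, 1950), with $J$ in the role of the substitution matrix. We use the coordinates $(x,T)$, in which the sampling density is proportional to $e^{\eta(\theta\cdot x-T/2)}s^{n/2-1}$.

The form $J(z_0)y\cdot dy$ is not closed, so its integral around some oriented circle is positive. A Riemann sum gives distinct points $y_1,\dots,y_m$, indexed cyclically, with
$$\sum_iJ(z_0)y_i\cdot(y_{i+1}-y_i)=m\gamma>0.$$
Choose $b_i$ with $b_{i+1}-b_i=J(z_0)y_i\cdot(y_{i+1}-y_i)-\gamma$. Define $P_i=(x_i,T_i)$ by
$$x_i=x_0+\epsilon y_i,\qquad T_i=T_0+2\epsilon\,\delta(z_0)\cdot y_i+2\epsilon^2b_i .$$
By (1.2), $\delta(P_i)=\delta(z_0)+\epsilon J(z_0)y_i+o(\epsilon)$. Hence
$$\delta(P_i)\cdot(x_{i+1}-x_i)-(T_{i+1}-T_i)/2=\epsilon^2\gamma+o(\epsilon^2).$$

Fix a small $\epsilon$. These $m$ quantities remain at least some $\gamma_1>0$ when all the $P_i$ are translated by the same $\zeta$ in a small ball. We take the ball so small that its $m$ translates are disjoint.

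Let $E_i$ and $\delta_i$ be the values of $e^{\eta(\theta\cdot x-T/2)}$ and $\delta$ at $P_i+\zeta$. By convexity of the exponential,
$$0=\sum_i(E_{i+1}-E_i)\ge\eta\sum_iE_i\{(\theta-\delta_i)\cdot(x_{i+1}-x_i)+\gamma_1\}.$$
Put $k=-\lambda s^{1-n/2}(x_{i+1}-x_i)$ at $P_i+\zeta$, and $k=0$ elsewhere. The risk of $\delta+k$ minus that of $\delta$ is at most a positive multiple of
$$(-2\lambda\gamma_1+C\lambda^2)\int\sum_iE_i\,d\zeta.$$
For a small fixed $\lambda>0$, this is negative for all $(\theta,\eta)$. ∎

### A.5. Proof of Lemma 2.5

Translate and rotate so that $\theta_0=0$ and $e=e_1$. Use the coordinates $y=x-x_0$ and $\tau=T-T_0$, and let $\perp$ denote the component orthogonal to $e_1$.

We first choose $F(b)=\sum_{l\in\mathcal L}c_le^{lb}$ with
$$bF(b)>0\quad(b\ne0),\qquad\sum_lc_lf(l)<0.$$
Here $\mathcal L$ is an interval of integers containing $0$, and the two extreme coefficients are nonzero.

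- For $m\ge2$, take $F(b)=\sinh b\,\{1+(1-\mathrm{sgn}(a)\sinh^{m-1}b)^2\}$. Then $\sum c_lf(l)=aF^{(m)}(0)\le2|a|(1-m!)<0$.
- For $m=1$, take $F(b)=(e^b-1)(4e^{-b}-3+e^b)$. Then $\sum c_lf(l)=-2a$.

Put $G(b)=\sum_{\mathcal L}c_lf(l)e^{lb}$ and $H(b)=\sum_{\mathcal L}e^{lb}$.

For $j\ge j_0$, write $\epsilon=2^{-j}$ and let
$$Z_j=[-\epsilon^{m+1},\epsilon^{m+1}]^p\times[\epsilon^{m+1/2},\ \epsilon^{m+1/2}+\epsilon^{m+1}].$$
For $(y,\tau)\in Z_j$ and $l\in\mathcal L$, define $k$ at the point $(y+l\epsilon e_1,\tau)$ by
$$s^{n/2-1}k=\epsilon^{m+1}(c_le_1+y_\perp/\epsilon).$$
Put $k=0$ elsewhere. These boxes are disjoint for large $j_0$. On them, $\delta_1=\epsilon^mf(l)+O(\epsilon^{m+1/2})$ and $|\delta|\le C\epsilon$.

Fix $(\theta,\eta)$ and put $b=\eta\theta_1\epsilon$. The risk of $\delta+k$ minus that of $\delta$ is a positive multiple of $\sum_jW_jD_j$, where
$$W_j=\epsilon^{m+1}H(b)\int_{Z_j}e^{\eta(\theta\cdot y-\tau/2)}dy\,d\tau,$$
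$$D_j=\epsilon^m\frac{G(b)}{H(b)}-\theta_1\frac{F(b)}{H(b)}-\frac{\theta_\perp\cdot\bar y_\perp}{\epsilon}+O(\epsilon^{m+1/2}).$$
Here $\bar y$ is the mean of $y$ on $Z_j$ under the exponential weight, and the error is uniform in $(\theta,\eta)$. The three main terms have the following properties.

- $G/H$ is bounded, and it is at most $-1/C$ on some interval $|b|\le b_0$.
- $\theta_1F/H\ge0$, and it is at least $|\theta_1|/C$ when $|b|>b_0$.
- $\theta_\perp\cdot\bar y_\perp\ge0$, and it is at least $|\theta_\perp|\epsilon^{m+1}/C$ when $\eta|\theta_\perp|\epsilon^{m+1}\ge1$.

Thus $D_j\le C\epsilon^m$ always. Moreover $D_j\le-\epsilon^m/C$ unless
$$|b|>b_0,\qquad|\theta_1|\le C\epsilon^m,\qquad\eta|\theta_\perp|\epsilon^{m+1}\le1+C\eta\epsilon^{m+1}.$$
Call $j$ bad if all three of these inequalities hold. For a bad $j$ we have $\eta\epsilon^{m+1}\ge1/C$, and so
$$W_j/W_{j+1}\le C\exp(C\eta\epsilon^{m+1}-\eta\epsilon^{m+1/2}/4)\le C\exp(-\epsilon^{-1/2}/C).$$

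This ratio is uniformly as small as we wish when $j_0$ is large. Only finitely many $j$ are bad, since $b\to0$ as $j\to\infty$. Each maximal run of bad indices is therefore outweighed by the negative term that follows it. Hence $\sum_jW_jD_j<0$ for all $(\theta,\eta)$. ∎

### A.6. Proof of Lemma 2.6

We solve a differential inequality, as Maruyama and Strawderman (2017) do for equivariant estimators. Use the coordinates $(x,\tau)$ with $s=u(x,\tau)$, in which $V$ is the gradient at fixed $\tau$.

Let $k$ be smooth, of polynomial growth together with its derivatives, and supported near $\tau=1$. By (A.1) and integration by parts, the risk of $\delta+k$ minus that of $\delta$ is
$$2\iint\big\{\partial_\tau(u^{n/2-1}|k|^2)+\mathrm{div}_x(u^{n/2-1}u_\tau k)\big\}f\,dx\,d\tau .$$

Put $\kappa=p-2-c(n+2)>0$ and
$$Y(x)=\frac{x}{|x|^p}\int_0^{|x|}\frac{l^{p-1}\,dl}{(1+l^2)^{(p+\kappa)/2}}.$$
Then $\mathrm{div}\,Y=\langle x\rangle^{-p-\kappa}$ and $|Y|\le C\langle x\rangle^{1-p}$. Define $k$ by $u^{n/2-1}u_\tau k=-\lambda\chi(\tau)Y(x)$, where $\chi\ge0$ is a smooth bump function supported near $1$.

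By Lemma 2.1, the expression in braces is at most
$$C\lambda^2\chi\,|Y|^2\omega^{-n-2}-\lambda\chi\langle x\rangle^{-p-\kappa}\le(C\lambda^2-\lambda)\,\chi\,\langle x\rangle^{-p-\kappa}.$$
A small $\lambda>0$ gives a strict improvement. ∎

## Appendix B. Proofs of results in Sections 3 and 4

### B.1. Proof of Lemma 3.1

Use the coordinates $(x,T)$. Suppose that near $(x_0,T_0)$, for some positive measure $\Pi$,
$$\delta_{b,c}=\int\eta\theta\,e^{\eta(\theta\cdot x-T/2)}d\Pi\Big/\int\eta\,e^{\eta(\theta\cdot x-T/2)}d\Pi,$$
with both integrals absolutely convergent. They then converge on an open convex set that contains $(x_0,T_0)$ and is stable under increasing $T$. Integrating them along segments shows that
$$M(x,T)=\int\{e^{\eta(\theta\cdot x-T/2)}-e^{\eta(\theta\cdot x_0-T_0/2)}\}\,d\Pi$$
is holomorphic on the complex tube over this set. Near $(x_0,T_0)$ it satisfies $VM=0$.

Put $\alpha=b/(1+c)<1$ and $G=s(\epsilon+x\cdot x+\alpha s)^c$. Differentiation gives $VG=0$, so $M=F(G)$ near $(x_0,T_0)$. Let $G_0=G(x_0,T_0)$. Restriction to the line $x=x_0$ shows that $F$ is analytic and strictly decreasing on $(G_0-\gamma,\infty)$ for some $\gamma\in(0,G_0)$, with $F(G_0)=0$.

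Take a unit vector $e\perp x_0$. At the point $(x_0+i\lambda e,T_0)$,
$$G=(s_0+\lambda^2)\{\epsilon+|x_0|^2+\alpha s_0-(1-\alpha)\lambda^2\}^c .$$
This is real until it reaches $0$ at a finite $\lambda$. By analytic continuation in $\lambda$, the identity $M=F(G)$ persists until $G$ first equals $G_0-\gamma/2$. At that point $M>0$. However,
$$\mathrm{Re}\,M=\int\{\cos(\eta\lambda\,\theta\cdot e)-1\}e^{\eta(\theta\cdot x_0-T_0/2)}d\Pi\le0,$$
which is a contradiction. ∎

### B.2. Proof of Theorem 4.1: sufficiency

Here $\gamma$ denotes a positive constant that may decrease at each occurrence.

Let $H(x)$ be the minimum value in the definition of $\delta=\delta_P$, and put $\Phi=(|x|^2-H)/2$. Then $\nabla\Phi=\delta$, the Hessian of $\Phi$ is positive definite, and $\Phi\in C^L$. Also $H\to\infty$ and $|\delta|\le C\langle x\rangle$.

Suppose that $\delta+k$ is at least as good as $\delta$, with $k$ not almost everywhere zero. Put $t=s+H(x)-\tau_0$, choosing $\tau_0$ so that $t$ has essential infimum $0$ on $\{k\ne0\}$. Then $Vt=0$. Choose $R_0$ such that $t\ge1$ for $|x|\ge R_0$, and let
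$$I(N)=\int_{|x|\le R_0}|k|^2e^{-Nt/2}d\mu .$$
This is finite because both risks are finite. By the choice of $\tau_0$, we have $N^{-1}\log I(N)\to0$.

**Approximation.** The class $C^L$ is stable under composition with analytic maps (Hörmander, 1983, Proposition 8.4.1). So it contains the periodic function obtained from $\Phi$ by substituting $x_i=(R_0+4)\cos\vartheta_i$.

With $|\nu|$ denoting the maximum norm, the Fourier coefficients of this function are at most $(CmL_m/|\nu|)^m$ for every $m\ge1$. Taking $m=\lfloor|\nu|/(eCL_{|\nu|})\rfloor$ bounds them by $Ce^{-\gamma|\nu|/L_{|\nu|}}$.

Truncation at $|\nu|\le N$ gives a polynomial $\Phi_N(x)$. On the ball $|x|\le R_0+3$ it is within $Ce^{-\gamma N/L_N}$ of $\Phi$ in the $C^2$ norm. Its third derivatives are bounded uniformly in $N$ within complex distance $\gamma/L_N$ of that ball.

**The prior.** Let $a$ be the function of Lemma C.1 for $\Phi_N$, with radius $r=\gamma/L_N$. Note that $Nr^2\ge\sqrt N/C$. Put
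$$G_N(x)=\int_{|\xi|\le R_0+2}a(\xi)\,e^{N\{\Phi(\xi)+\delta(\xi)\cdot(x-\xi)-\Phi(x)\}}d\xi,\qquad M=e^{-Nt/2}G_N .$$
Then $M$ is the marginal density of a compactly supported prior with $\eta=N$ and $\theta=\delta(\xi)$. We have $A=NM$ and $VM=e^{-Nt/2}\nabla G_N$.

For $|x|\le R_0+1$, apply Lemma C.1 on $|\xi-x|\le r$, replacing $\Phi$ by $\Phi_N$ in the exponent. Use uniform convexity on the remaining range of $\xi$. This gives $|G_N-1|\le e^{-\gamma N/L_N^2}$. Since $|\nabla^2G_N|\le N^C$ there, Taylor's formula gives $|\nabla G_N|\le e^{-\gamma N/L_N^2}$ for $|x|\le R_0$.

For $|x|>R_0$ we have $|\delta_\pi-\delta|\le C\langle x\rangle$. The total exponent in $M$, divided by $N$, is at most $\min(-1/2,\,C-T/4)$. Therefore
$$\int_{|x|>R_0}|\delta_\pi-\delta|^2A\,d\mu\le N^Ce^{-N/2}.$$

**Iteration.** Apply the first inequality of Lemma 2.2. On $|x|>R_0$ use $2|k||VM|\le|k|^2A+|\delta_\pi-\delta|^2A$, and on $|x|\le R_0$ use the Cauchy–Schwarz inequality. For large $N$ we obtain
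$$I(N)\le Ce^{-\gamma N/L_N^2}\,I(2N-1)^{1/2}+e^{-N/3}.$$
The last term is eventually less than $I(N)/2$. So $y_j=2^{-j}\log I(2^j+1)$ satisfies
$$\gamma L_{2^j+1}^{-2}\le y_{j+1}-y_j+C2^{-j}.$$
Since $y_j\to0$, the series $\sum_jL_{2^j+1}^{-2}$ converges. By condensation, so does $\sum_m1/(mL_m^2)$. Thus statement 2 implies statement 1. ∎

### B.3. Proof of Theorem 4.1: necessity

Suppose $\sum_m1/(mL_m^2)<\infty$. Put $\lambda_j=L_{2^j}$, so that $\sum_j\lambda_j^{-2}<\infty$. For $j\ge j_0$, let
$$\xi_j=2^j\lambda_j,\qquad a_j=e^{-2^j},\qquad s_j=1+1000\sum_{i\ge j}\lambda_i^{-2}.$$
Take $j_0$ large, so that in particular $\sum_ja_j\xi_j\le1/8$ and $s_{j_0}\le2$. Define
$$\delta(x)=x/2+f(x_1)e_1,\qquad f(y)=\sum_{j\ge j_0}a_j\sin\xi_jy .$$

Then $\delta=\nabla\Phi$ with $\frac38I\le\nabla^2\Phi\le\frac58I$. So $\delta=\delta_P$ for the regular convex penalty $P=2\Phi^*-|\theta|^2$, where $\Phi^*$ is the Legendre transform. If $2^j=lm$, then $\lambda_j\le CL_m\max(1,l)$, and hence $\xi_j^m\sqrt{a_j}\le(CmL_m)^m$. Thus $\delta\in C^L$.

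For $s_{j+1}<s\le s_j$, put
$$k=e^{-x_1^2/2}\kappa_j(x_1)e_1,\qquad\kappa_j(y)=\frac{a_j^2}{32}\,y-\frac{a_j}{4}\sin\xi_jy,$$
and put $k=0$ for all other $s$. Let $Y\sim N(\bar y,v)$, where $v=1/(1+\eta)$ and $\bar y=\eta v\theta_1$. Absorb the Gaussian factor into the distribution of $X_1$. The risk of $\delta+k$ minus that of $\delta$ is then at most a positive multiple of
$$\sum_j\Pr(s_{j+1}<S\le s_j)\,D_j,\qquad D_j=E\big[\kappa_j(Y)^2+2\kappa_j(Y)\{Y/2+f(Y)-\theta_1\}\big].$$

Put $b=\theta_1\bar y\ge\bar y^2$. We have the bounds
$$2E[Y(Y/2-\theta_1)]\le1-b,\qquad 2E[Yf(Y)]\le\frac{1+b}4,\qquad E\kappa_j^2\le\frac{a_j^2}{8}+\frac{a_j^2(1+b)}{128}.$$
The normal characteristic function and the gaps $|\xi_i-\xi_j|\ge\xi_j/2$ for $i\ne j$ give
$$|E[(Y/2-\theta_1)\sin\xi_jY]|\le\xi_j(1+b)e^{-\xi_j^2v/2},\qquad E[f(Y)\sin\xi_jY]\ge a_j/2-e^{-\xi_j^2v/8}.$$
Combining these bounds,
$$D_j\le(1+b)\big(e^{-\xi_j^2v/8}-a_j^2/64\big).$$

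Let $i\ge j_0$ be the first index with $1+\eta\le2^i\lambda_i^2/24$. For $j\ge i$ we have $e^{-\xi_j^2v/8}\le a_j^3$, so $D_j\le-(1+b)a_j^2/128$. This settles the case $i=j_0$.

If $i>j_0$, then $\eta\ge2^i\lambda_i^2/100$, and
$$\frac{\Pr(s_i<S\le2)}{\Pr(s_{i+2}<S\le s_{i+1})}\le C\lambda_{i+1}^2e^{-500\eta/\lambda_i^2}\le C\lambda_{i+1}^2e^{-5\cdot2^i}<\frac{a_{i+1}^2}{128}.$$
Since $D_j\le1+b$ for every $j$, the term $j=i+1$ outweighs all terms with $j<i$. So $\delta+k$ has strictly smaller risk everywhere. ∎

## Appendix C. A preliminary result for Appendices A and B

The following lemma says that $e^{N\Phi}$, for $\Phi$ analytic with positive definite Hessian, is locally the Laplace transform of a positive measure up to an exponentially small relative error. The proof uses the Kuranishi substitution and the good contours of Sjöstrand (1982), in the manner of Berman, Berndtsson and Sjöstrand (2008).

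**Lemma C.1.** *Given $d$ and $K\ge1$, there is $C$ such that the following holds whenever $0<r\le1/C$ and $Nr^2\ge C$. Let $\Phi$ be holomorphic on $\{|w|<2r\}\subset\mathbb C^d$ and real at real points. Suppose that its third derivatives are bounded by $K$ and that $I/K\le\nabla^2\Phi(0)\le KI$. For real $|\xi|\le r$, put*
$$a(\xi)=\Big(\frac N{2\pi}\Big)^d\det\nabla^2\Phi(\xi)\int_{|y|\le r}e^{N\{\Phi(\xi+iy)-\Phi(\xi)-iy\cdot\nabla\Phi(\xi)\}}dy .$$
*Then the integrand has modulus at most $e^{-N|y|^2/C}$, the function $a$ is real with $a\asymp N^{d/2}$, and*
$$\Big|\int_{|\xi|\le r}a(\xi)\,e^{N\{\Phi(\xi)-\xi\cdot\nabla\Phi(\xi)-\Phi(0)\}}d\xi-1\Big|\le CN^de^{-Nr^2/C}.\tag{C.1}$$

*Proof.* The substitution $y\mapsto-y$ conjugates the integrand, so $a$ is real. The exponent is $-\frac N2y^\top\nabla^2\Phi(\xi)y+O(N|y|^3)$. For small $r$, the error is at most half the main term in modulus. This proves the bound on the integrand, and it gives
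$$a(\xi)=(N/2\pi)^{d/2}\{\det\nabla^2\Phi(\xi)\}^{1/2}\{1+O(N^{-1/2})+O(e^{-Nr^2/C})\}.$$

Write $w=\xi+iy$ and $D=\{|\xi|\le r,\ |y|\le r\}$. For a smooth map $\zeta:D\to\mathbb C^d$, set
$$\mathcal I(\zeta)=(N/\pi)^d\int_De^{-Nw\cdot\zeta(w)}\det(\partial\zeta/\partial\bar w)\,d\xi\,dy .$$
Up to a constant times $N^d$, this is the integral over the graph of $\zeta$ of the form
$$e^{-Nw\cdot\zeta}\,dw_1\wedge\dots\wedge dw_d\wedge d\zeta_1\wedge\dots\wedge d\zeta_d .$$
The form is holomorphic of top degree on $\mathbb C^{2d}$, and hence closed.

Take
$$\zeta_0(w)=\nabla\Phi(\xi)-\int_0^1\nabla\Phi(lw)\,dl .$$
Then $-w\cdot\zeta_0=\Phi(w)-\Phi(0)-w\cdot\nabla\Phi(\xi)$ and $\partial\zeta_0/\partial\bar w=\nabla^2\Phi(\xi)/2$. So the integral in (C.1) equals $\mathcal I(\zeta_0)$.

Moreover $\zeta_0=\nabla^2\Phi(0)\bar w/2+O(|w|^2)$. The maps $\zeta_l=(1-l)\zeta_0+l\bar w$, $0\le l\le1$, therefore satisfy $\mathrm{Re}\,(w\cdot\zeta_l)\ge|w|^2/(4K)$, and they have bounded first derivatives. On $\partial D$ we have $|w|\ge r$. Stokes' theorem on $[0,1]\times D$ gives
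$$|\mathcal I(\zeta_0)-\mathcal I(\bar w)|\le CN^de^{-Nr^2/(4K)}.$$
Finally, $\mathcal I(\bar w)=(N/\pi)^d\int_De^{-N|w|^2}d\xi\,dy=1+O(e^{-Nr^2/2})$. ∎
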